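\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=1.2in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\eff}{\operatorname{eff}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{Jitter and Sort: Optimal Strata for Big Survival Data via Noisy Risk Scores}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Large time-to-event studies can be analyzed by cutting the data into small strata and adding up the Cox log-partial likelihoods of the strata. The strata are normally drawn at random, although the score remains unbiased however they are chosen from the covariates. We ask how they should be chosen, and how much of the information in the full partial likelihood they can keep. The two obvious rules fail: 1) Random strata of any fixed size keep a vanishing share of the information as the signal grows; 2) Strata matched on the risk score say nothing about the length of the coefficient vector. We propose to add noise to a pilot risk score, sort, and cut the list into blocks of size $s$. For log-concave covariates, this has efficiency $1-O(s^{-2/3}\log^2 s)$ for every contrast, uniformly in the dimension and the coefficients. No rule improves the exponent $2/3$. For Gaussian covariates without censoring we also find the constant: The best efficiency that can be guaranteed is $1-(7.016\ldots+o(1))s^{-2/3}$. For strong signals it is attained with noise that has a squared-cosine density of width about $5.27\,s^{1/3}$.
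\end{abstract}

\section{Introduction}

Proportional hazards regression \citep{Cox1972} relates the features of a patient to the time until an event. Its partial likelihood compares each patient who has an event with everyone still at risk, which is inconvenient when the data are large or distributed. BigSurvSGD \citep{TS2020} makes these comparisons only inside random strata of $s$ patients. The objective becomes a sum of small terms, to which stochastic gradient descent (SGD) applies.

Comparisons between strata are lost. For any one model the loss disappears as $s$ grows, but the size needed depends on the model. Two patients with very different risks nearly always fail in the expected order, and comparing them teaches us little. When the risk scores are widely spread, nearly all comparisons in a random stratum are of this kind. The simulations of \citet{TS2020} move toward this regime as features are added, since there the variance of the risk score equals the number of features.

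The strata need not be random, however. The argument of \citet{TS2020} that the stratum score has mean zero holds conditionally on the covariates. We are therefore free to use the covariates to decide who is grouped with whom. Grouping patients of equal risk is tempting, but the ordering of such patients is unaffected by a rescaling of the coefficients, so the scale could not be estimated.

In this paper we determine the right compromise. A stratum should cover a window of risk scores. If the window has width $\ell$ and smoothly tapered edges, confining comparisons to it loses a fraction of order $\ell^{-2}$ of the information. Spreading only $s$ patients over it loses a fraction of order $\ell/s$. The two losses balance at $\ell\asymp s^{1/3}$. We show that a single sort achieves this balance, and that no other arrangement of patients does better.

Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:method} defines the efficiency of a design, evaluates random strata and presents the proposal. Section~\ref{sec:opt} gives the limit for all designs and the exact constant. Section~\ref{sec:inf} treats inference, and Section~\ref{sec:conc} concludes. Proofs are in the appendices.

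\section{Related work}
\label{sec:related}

The closest work is that of \citet{Zeng2024}, who study random strata in a fixed model with bounded covariates. They prove asymptotic normality, show that doubling $s$ increases the expected Hessian, and show that the variance approaches the information bound as $s\to\infty$. We will see that this convergence cannot be uniform in the coefficients. \citet{Kvamme2019} compare each event with a few controls drawn from its risk set, following the nested case-control design \citep{GL1992}. Counter-matching \citep{LB1995} selects such controls using covariates, and is an early instance of designing the comparisons in a partial likelihood. These methods draw a new comparison set at each event time and do not partition the patients. \citet{IG2026} group risk sets in order to optimize the full objective. Matching on a fitted risk score is familiar from causal inference \citep{Hansen2008}. Without censoring, a stratum is a ranking experiment under the rank-ordered logit model, for which \citet{VGV2011} construct efficient designs numerically. We know of no earlier result on the best partition for Cox regression, or on the largest information that a long ranking can carry about its scale.

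We borrow three ideas. The squared-cosine density minimizes Fisher information on an interval \citep{Bickel1981}. Lemma~\ref{lem:loc} adapts the localization by squared cutoff functions that is used for Schr\"odinger operators \citep{CFKS1987}. The kernel $h$ in Appendix~\ref{app:lower} is a zero-bias density \citep{GR1997}. The new results are as follows.
\begin{itemize}
\item We give a sorting rule whose efficiency is bounded away from zero for every $s\ge2$, and can be made $1-O(s^{-2/3}\log^2s)$. Both bounds are uniform over log-concave covariate distributions, dimensions and coefficients, and allow covariate-dependent censoring.
\item We find, to second order in $s$, the largest information about scale that any stratum can contain. This shows that the exponent $2/3$ is optimal.
\item For Gaussian covariates without censoring we find the minimax loss of efficiency with its exact leading constant.
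\item We show that a consistent pilot estimate suffices, and that ordinary Wald intervals are valid.
\end{itemize}

\section{Methodology}
\label{sec:method}

\subsection{Cox proportional hazards model}

A patient has covariates $X\in\R^p$ and an event time $T$ with hazard $h_0(t)e^{\eta}$, where $\eta=X^\top\beta^*$ is the \emph{risk score}. We write $\sigma^2=\Var(\eta)$. The cumulative baseline hazard $H_0$ is strictly increasing and unbounded. Partial likelihoods depend only on the order of the times, so we measure time on the scale $\tau=\log H_0(T)$. Then $G=\eta+\tau$ is the logarithm of a unit exponential variable and is independent of $X$. Its density, mean and variance are
\[
g(t)=\exp(t-e^t),\qquad \E G=-\gamma,\qquad v=\Var(G)=\pi^2/6,
\]
where $\gamma$ is Euler's constant. Censoring is independent of $T$ given $X$. Let $Y$ be the follow-up time on the new scale and $\delta$ the event indicator.

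\begin{assumption}\label{ass}
$X$ has a log-concave density, and $P(\delta=1)\ge p_e>0$.
\end{assumption}

This covers Gaussian covariates and the uniform covariates simulated by \citet{TS2020}. Below, $c$ and $C$ are positive constants that depend at most on $p_e$ and may change from line to line.

We treat information matrices as quadratic forms: For $Z=a^\top X$ we write $I(Z)=a^\top Ia$. The information per patient in the full partial likelihood \citep{AG1982} is
\begin{equation}\label{eq:I}
I(Z)=\E\big[\delta\{Z-\mu(Y)\}^2\big],\qquad \mu(y)=\E[Z\mid Y=y,\delta=1].
\end{equation}

\subsection{Estimation from strata}

We partition the patients into strata of size $s\ge2$ and maximize the sum over strata of
\[
pl^{(s)}(\beta)=\sum_{j=1}^s\delta_j\Big\{X_j^\top\beta-\log\sum_{k:\,Y_k\ge Y_j}e^{X_k^\top\beta}\Big\}.
\]
Within a stratum let $b_j(y)=e^{\eta_j+y}1(Y_j\ge y)$, $B=\sum_jb_j$ and $\bar Z=\sum_jb_jZ_j/B$, with $0/0=0$. Given the covariates, the score at $\beta^*$ has mean zero. Its variance equals the expected negative Hessian, which is
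\begin{equation}\label{eq:J}
J(Z)=\E\Big[\int\sum_{j}b_j(y)\{Z_j-\bar Z(y)\}^2\,dy\ \Big|\ X_1,\dots,X_s\Big].
\end{equation}

A \emph{design} is a joint distribution $Q$ for $(X_1,\dots,X_s)$ whose $s$ marginals average to the distribution of $X$. This constraint says that every patient is used once. Outcomes are independent given the covariates. The information per patient and the \emph{efficiency} of the design are
\[
I_Q=\frac1s\E_QJ,\qquad \eff(Q)=\min_{a\ne0}\frac{a^\top I_Qa}{a^\top Ia}.
\]
Always $I_Q\preceq I$, by identity \eqref{eq:pyth} below. Since $I_Q^{-1}\preceq I^{-1}/\eff(Q)$, the efficiency bounds the inflation of the asymptotic variance for all contrasts at once.

\subsection{Random strata}

Let $Q_{\rm rand}$ be the design with independent covariates. Up to logarithms, it is efficient exactly when $s$ is large compared with $\sigma$.

\begin{proposition}\label{prop:rand}
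Under Assumption~\ref{ass},
\[
1-C\,\frac{(1+\sigma)\log^4s}{s}\ \le\ \eff(Q_{\rm rand})\ \le\ C\,\frac{s}{\sigma}.
\]
\end{proposition}

A fixed number of epochs does not remove the problem. Suppose we add the objectives from $n_E$ independent random partitions of $n$ patients. The scores of two partitions are independent and identically distributed given the data, so their cross-covariance is positive semidefinite. The sandwich variance is therefore at least $(n_E\,nI_{Q_{\rm rand}})^{-1}$, which corresponds to an efficiency of at most $Cn_Es/\sigma$.

At the other extreme, if all members of a stratum share one risk score, then $J(\eta)=0$. Exact matching thus has efficiency zero whenever $\beta^*\neq0$.

\subsection{Strata from noisy risk scores: jitter and sort}
\label{sec:js}

Given a pilot estimate $\tilde\beta$ and a width $\ell>0$, we form strata as follows.
\begin{enumerate}
\item Draw independent $\xi_1,\dots,\xi_n$ from the density $2\cos^2(\pi z)$ on $[-\frac12,\frac12]$.
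\item Sort the patients by $U_i=X_i^\top\tilde\beta+\ell\xi_i$.
\item Cut the sorted list into consecutive blocks of size $s$.
\end{enumerate}
Neighbors in a long list have nearly equal values of $U$. The limiting design $Q_\ell$ therefore draws a value $u$ from the distribution of $U=\eta+\ell\xi$, and then draws $X_1,\dots,X_s$ independently from the distribution of $X$ given $U=u$.

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{ass}, for all $s\ge2$ and $\ell>0$,
\begin{align}
\eff(Q_\ell)&\ge c\,e^{-\ell}\min(1,\ell^2),\label{eq:small}\\
\eff(Q_\ell)&\ge 1-C\Big\{\frac1{\ell^2}+\frac{(\ell+\log s)\log^3s}{s}\Big\}.\label{eq:large}
\end{align}
In particular, $\ell=s^{1/3}/\log s$ gives $\eff(Q_\ell)\ge1-Cs^{-2/3}\log^2s$.
\end{theorem}

Neither bound involves $p$ or $\beta^*$. By \eqref{eq:small} and Proposition~\ref{prop:rand}, sorted pairs with $\ell=1$ are more efficient than random strata of any size below $c\sigma$. Both results are proved in Appendix~\ref{app:upper}.

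\subsubsection{Pairs ($s=2$)}

For a pair with $d=\eta_1-\eta_2$, at most one event occurs while both members are at risk. Hence
\begin{equation}\label{eq:pair}
J(Z)\le(Z_1-Z_2)^2\frac{e^d}{(1+e^d)^2},
\end{equation}
with equality when there is no censoring. For $Z=\eta$ the right side is largest at $|d|\approx2.40$, where it is about $0.44$. The best pair for estimating scale is neither matched nor far apart.

For general $s$, the integrand in \eqref{eq:J} equals $\sum_{j<k}b_jb_k(Z_j-Z_k)^2/B$. Replacing $B$ by $b_j+b_k$ shows that $J(Z)$ is at most the sum of \eqref{eq:pair} over all pairs in the stratum. It follows that Theorem~\ref{thm:upper} needs some condition on the covariates. Let $X$ be Bernoulli$(\epsilon)$ with $\epsilon\le1/2$, let $e^{\beta^*}=1/\epsilon$, and suppose there is no censoring. Every design has $I_Q\le s\epsilon^2$, whereas the events with $H_0(T)\le\epsilon$ already give $I\ge c\epsilon$. No partition into small strata is efficient for a very rare and very strong exposure.

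\section{Optimality among all designs}
\label{sec:opt}

Define
\[
\kappa=\int_0^\infty x(\log x+\gamma)^2(e^{-x}-e^{-2x})\,dx=\frac{\pi^2}{8}+\frac{\log2}{2}-\frac{(\log 2)^2}{4}=1.460\ldots
\]
and
\[
c_*=3(6\kappa^2)^{1/3}=7.016\ldots,\qquad \ell_*=(8\pi^2v^2s/\kappa)^{1/3}\approx5.27\,s^{1/3}.
\]
These constants come from the problem
\begin{equation}\label{eq:tradeoff}
\min_{\ell>0}\Big\{\frac{4\pi^2v^2}{\ell^2}+\frac{\kappa\ell}{s}\Big\}=v\,c_*s^{-2/3},
\end{equation}
whose minimizer is $\ell_*$. The next result concerns a single stratum and makes no assumption on a covariate distribution.

\begin{theorem}\label{thm:stratum}
Without censoring, as $s\to\infty$,
\[
\sup_{\eta_1,\dots,\eta_s\in\R}\frac{J(\eta)}{s}=\frac{\pi^2}{6}\Big\{1-(c_*+o(1))s^{-2/3}\Big\}.
\]
\end{theorem}

The bound holds stratum by stratum, so it applies to every partition chosen from the covariates, even with knowledge of $\beta^*$. Without censoring, $pl^{(s)}$ is the exact log-likelihood of the ranking within the stratum \citep{KP1973}. Theorem~\ref{thm:stratum} thus bounds the Fisher information of those rankings, whatever estimator is applied to them. In contrast, for Gaussian covariates the full information $I(\eta)$ tends to $\pi^2/6$ as $\sigma\to\infty$.

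One refinement is needed to reach the constant $c_*$. The \emph{balanced} design $Q^{\rm bal}_\ell$ draws $u$ as before and divides the distribution of $\eta$ given $U=u$ into $s$ intervals of equal probability. It then draws the $X_j$ independently, with $X_j$ conditioned on $U=u$ and on $\eta$ lying in the $j$th interval. Appendix~\ref{app:inf} describes how to implement it by sorting.

\begin{theorem}\label{thm:minimax}
Let the infimum run over all dimensions $p$, all nondegenerate Gaussian covariate distributions and all $\beta^*$, without censoring. As $s\to\infty$,
\[
\inf\ \sup_Q\ \eff(Q)=1-(c_*+o(1))s^{-2/3}.
\]
The right side is attained by using $Q_{\rm rand}$ if $\sigma\le s^{1/4}$ and $Q^{\rm bal}_{\ell_*}$ otherwise.
\end{theorem}

The Gaussian models satisfy Assumption~\ref{ass}, so the exponent in Theorem~\ref{thm:upper} cannot be improved. The main difficulty in the impossibility proof (Appendix~\ref{app:lower}) is that a stratum may have clumps and gaps at many scales. We use Wiener's Tauberian theorem to show that the risk scores of any nearly optimal stratum are evenly spread locally. This reduces the problem to \eqref{eq:tradeoff}. Attainment is proved in Appendix~\ref{app:attain}.

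\section{Inference}
\label{sec:inf}

The strata are disjoint and are formed without looking at their outcomes. The usual variance estimate for a stratified Cox model can therefore be used.

\begin{theorem}\label{thm:clt}
Fix $s$, $\ell$ and a model satisfying Assumption~\ref{ass}. Let $\tilde\beta$ be a consistent estimate computed from separate patients. Form strata from $n$ patients as in Section~\ref{sec:js}, and let $\hat\beta$ maximize the sum of their log-partial likelihoods. Then
\[
\sqrt n(\hat\beta-\beta^*)\to N(0,I_{Q_\ell}^{-1})
\]
in distribution. The negative Hessian at $\hat\beta$, divided by $n$, converges in probability to $I_{Q_\ell}$.
\end{theorem}

No rate is required of the pilot. For example, setting aside $\lfloor\sqrt n\rfloor$ patients for an ordinary Cox fit costs no asymptotic efficiency.

\section{Conclusion}
\label{sec:conc}

Random strata must grow with the strength of the signal. Sorting on a noisy risk score removes this dependence, and the objective remains a sum of small convex terms suitable for SGD. The loss that no partition can avoid is of order $s^{-2/3}$, and it is caused by the need to estimate the length of the coefficient vector.

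The impossibility result concerns a single partition, and overlapping strata may do better. The expansion in Theorem~\ref{thm:minimax} is asymptotic and should not be used numerically for strata as small as $s=20$. We have not studied the choice of $\ell$ at such sizes by simulation. For general log-concave covariates, a factor $\log^2s$ remains between our upper and lower bounds.

\section*{Appendix}
\appendix
\numberwithin{equation}{section}

\section{Decomposition of the lost information}
\label{app:decomp}

The process $b_j$ is the intensity of the event of patient $j$. Thus $\E[\delta_j\phi(Y_j)]=\E\int b_j\phi\,dy$ for nonnegative predictable $\phi$. Expanding a weighted sum of squares about $\bar Z$ gives, conditionally on the covariates and for any function $m$,
\begin{equation}\label{eq:pyth}
\E\sum_j\delta_j\{Z_j-m(Y_j)\}^2=J(Z)+\E\int\frac{\big[\sum_jb_j(y)\{Z_j-m(y)\}\big]^2}{B(y)}\,dy.
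\end{equation}
Taking $m=\mu$ proves $I_Q\preceq I$.

In the rest of this appendix $Q$ is $Q_\ell$, $Q_\ell^{\rm bal}$ or $Q_{\rm rand}$. In the last case we take $U$ to be constant. In all three cases the patients are independent given $U=u$, and their distributions average to that of a single patient given $U=u$.

Write $\av{\cdot}$ for the expectation for a single patient given $Y=y$, $\delta=1$, $U=u$. Under this conditioning $G=\eta+y$. Put
\[
r=Z-\av Z,\qquad A=\sum_jb_j(Z_j-\av Z),\qquad \lambda=\E[B\mid U=u],\qquad L=\E[A^2/B\mid U=u],
\]
all of which depend on $(y,u)$. For functions $\phi$ of the covariates,
\begin{equation}\label{eq:tilt}
\sum_j\E[b_j\phi(X_j)\mid U=u]=\lambda\av\phi,\qquad \sum_j\E[b_j^2\phi(X_j)\mid U=u]=\lambda\av{e^G\phi}.
\end{equation}
Also, $\lambda/s$ is the density of $\{Y\in dy,\delta=1\}$ given $U=u$. Taking $m=\av Z$ in \eqref{eq:pyth} and using the law of total variance, we get
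\begin{equation}\label{eq:decomp}
I(Z)-I_Q(Z)=\Delta_1+\Delta_2,
\end{equation}
where
\[
\Delta_1=\E\big[\delta\{\av Z-\mu(Y)\}^2\big],\qquad \Delta_2=\frac1s\E\int L(y,U)\,dy.
\]
Here $\Delta_1$ is the cost of the window, and it is zero for $Q_{\rm rand}$. The term $\Delta_2$ is the cost of having only $s$ patients.

\begin{lemma}\label{lem:loc}
Let $Q$ be $Q_\ell$ or $Q^{\rm bal}_\ell$, and let $R=Z-m(\tau)$ for any function $m$. Then $\Delta_1\le16\pi^2\ell^{-2}\|R\|_4^2\|G\|_4^2$.
\end{lemma}

\begin{proof}
Let $\chi(x)=\sqrt{2/\ell}\cos(\pi x/\ell)1(|x|\le\ell/2)$, so that $\int(\chi')^2=\pi^2/\ell^2$. Put $\chi_u=\chi(u-\eta)$. Write $\E_y$ for expectation given $Y=y$, $\delta=1$. Under this conditioning $U$ has density $\E_y\chi_u^2$, and $\av Z-\mu(y)=\Cov_y(Z,\chi_u^2)/\E_y\chi_u^2$. Hence
\begin{equation}\label{eq:D1}
\Delta_1=\E\Big[\delta\int\frac{\Cov_Y(Z,\chi_u^2)^2}{\E_Y\chi_u^2}\,du\Big].
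\end{equation}
Mark a conditionally independent copy by $\circ$. We have
\[
\Cov_y(Z,\chi_u^2)=\tfrac12\E_y[(Z-Z^\circ)(\chi_u-\chi_u^\circ)(\chi_u+\chi_u^\circ)],
\]
so the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:ims}
\frac{\Cov_y(Z,\chi_u^2)^2}{\E_y\chi_u^2}\le\E_y\big[(Z-Z^\circ)^2(\chi_u-\chi_u^\circ)^2\big].
\end{equation}
Now $\int(\chi_u-\chi_u^\circ)^2du\le\pi^2\ell^{-2}(\eta-\eta^\circ)^2$. The two copies have the same event time, so $Z-Z^\circ=R-R^\circ$ and $\eta-\eta^\circ=G-G^\circ$. Another application of Cauchy--Schwarz finishes the proof.
\end{proof}

\begin{lemma}\label{lem:ratio}
Let $V=\av{r^2}$ and $W=2\av{e^Gr^2}+(2+12\av{e^G})V$. Then $L\le\min(\lambda V,W)$. If $0<\theta<1$ and $\theta\lambda\ge1$, then also
\begin{equation}\label{eq:ratio}
L\le\frac{\E[A^2\mid U=u]}{(1-\theta)\lambda}+\lambda V\exp\Big(-\frac{\theta^2\lambda}{8\av{e^G}}\Big).
\end{equation}
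\end{lemma}

\begin{proof}
We condition on $U=u$ throughout. By Cauchy--Schwarz, $A^2/B\le\sum_jb_jr_j^2$, which gives $L\le\lambda V$.

The event $B\ge(1-\theta)\lambda$ contributes at most the first term of \eqref{eq:ratio}. By independence, its complement contributes at most
\[
\sum_j\E[b_jr_j^2]\,P\{B-b_j<(1-\theta)\lambda\}.
\]
We have $\E b_j\le\max g=1/e\le\theta\lambda/2$. A sum of independent nonnegative variables $\zeta_k$ falls at least $t$ below its mean with probability at most $\exp\{-t^2/(2\sum_k\E\zeta_k^2)\}$ \citep{Maurer2003}. Taking $t=\theta\lambda/2$ and using \eqref{eq:tilt} proves \eqref{eq:ratio}.

If $\lambda\le2$, then $L\le2V\le W$. Otherwise take $\theta=1/2$. Since $A$ is a sum of independent terms and has mean zero, $\E A^2\le\lambda\av{e^Gr^2}$. Finally, $\lambda\exp\{-\lambda/(32\av{e^G})\}\le12\av{e^G}$.
\end{proof}

We use three standard facts about log-concave distributions \citep[Section~5]{LV2007}. Linear images of vectors with independent log-concave blocks are log-concave. A centered log-concave variable satisfies $\|R\|_q\le Cq\|R\|_2$ for $q\ge1$. In dimension one or two, a log-concave density with identity covariance is bounded by an absolute constant $C_0$.

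\begin{lemma}\label{lem:ball}
Let $(Z,S)$ have a log-concave density, and let $\rho_S^2=\min_\alpha\Var(Z-\alpha S)$. For every function $m$ and every event $\mathcal A$,
\[
\E[\{Z-m(S)\}^2;\mathcal A]\ge c\,P(\mathcal A)^4\rho_S^2.
\]
\end{lemma}

\begin{proof}
Standardize $S$ and the residual from the linear regression of $Z$ on $S$. Their joint density is at most $C_0$. By Chebyshev's inequality for $S$,
\[
P\{|Z-m(S)|\le\epsilon\rho_S\}\le4C_0\epsilon M+M^{-2}
\]
for all $\epsilon,M>0$. With $M=2P(\mathcal A)^{-1/2}$ and $\epsilon=P(\mathcal A)^{3/2}/(32C_0)$, the right side is $P(\mathcal A)/2$. The expectation is therefore at least $\epsilon^2\rho_S^2P(\mathcal A)/2$.
\end{proof}

From now on $R$ is the centered residual from the linear regression of $Z$ on $\tau$, and
\begin{equation}\label{eq:rho}
\rho^2=\E R^2=\min_\alpha\{\Var(Z-\alpha\eta)+\alpha^2v\}.
\end{equation}
The pair $(Z,\tau)=(Z,G-\eta)$ is log-concave. By \eqref{eq:I} and Lemma~\ref{lem:ball} with $\mathcal A=\{\delta=1\}$,
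\begin{equation}\label{eq:compare}
c\rho^2\le I(Z)\le\rho^2,\qquad\text{and moreover}\qquad\|R\|_q\le Cq\rho.
\end{equation}

\begin{lemma}\label{lem:trunc}
Let $\mathcal W_u\subset\R$ be intervals with $P(\delta=1,\,Y\notin\mathcal W_U)\le3s^{-2}$. Then
\[
s\Delta_2\le\E\int_{\mathcal W_U}\min\{L(y,U),\,C\rho^2\log^3s\}\,dy+C\rho^2.
\]
\end{lemma}

\begin{proof}
Evaluate $V$ and $W$ at $(Y,U)$, and take norms over the event $\delta=1$. There $r=R-\av R$, so $\|r\|_q\le Cq\rho$. Also $\|e^G\|_q\le q$. The inequalities of Jensen and H\"older give $\|V\|_2\le C\rho^2$ and $\|W\|_q\le Cq^3\rho^2$. Markov's inequality with $q=2+\log s$ then gives
\[
P(\delta=1,\,W>C\rho^2\log^3s)\le s^{-2}.
\]
Call $(y,u)$ bad if $W$ exceeds this threshold or $y\notin\mathcal W_u$. Since $L\le\lambda V$, the bad points contribute to $s\Delta_2$ at most
\[
s\,\E[\delta V;\text{bad}]\le s\|V\|_2\,(4s^{-2})^{1/2}\le C\rho^2.
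\]
At the remaining points we use $L\le W$.
\end{proof}

\section{Proofs of Proposition~\ref{prop:rand} and Theorem~\ref{thm:upper}}
\label{app:upper}

\textbf{Proof of Proposition~\ref{prop:rand}.} The variable $\tau$ is log-concave with variance $\sigma^2+v$. With probability at least $1-s^{-2}$, it lies in a fixed interval of length $C(1+\sigma)\log s$. Lemma~\ref{lem:trunc}, \eqref{eq:decomp} and \eqref{eq:compare} give the lower bound.

For the upper bound we may assume $\sigma\ge1$. The difference of two independent risk scores has density at most $C/\sigma$, and $d^2e^d/(1+e^d)^2$ is integrable in $d$. Summing \eqref{eq:pair} over pairs gives $I_{Q_{\rm rand}}(\eta)\le Cs/\sigma$. For $Z=\eta$ we have $\rho^2=\sigma^2v/(\sigma^2+v)$, so $I(\eta)\ge c$ by \eqref{eq:compare}. \qed

\medskip\noindent
\textbf{Proof of \eqref{eq:large}.} When $\delta=1$ we have $Y+U=G+\ell\xi$. Also $P(|G|>2\log s)\le2s^{-2}$. Lemma~\ref{lem:trunc} therefore applies with $\mathcal W_u=\{y:|y+u|\le\ell/2+2\log s\}$, and gives
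\[
\Delta_2\le C\rho^2(\ell+\log s)\log^3s/s.
\]
Lemma~\ref{lem:loc} gives $\Delta_1\le C\rho^2/\ell^2$. Dividing by $I(Z)\ge c\rho^2$ proves the bound. \qed

\medskip\noindent
\textbf{Proof of \eqref{eq:small}.} The integrand in \eqref{eq:J} is $\min_m\sum_jb_j(Z_j-m)^2$. It can only decrease if the stratum is replaced by $\lfloor s/2\rfloor\ge s/3$ disjoint pairs. It therefore suffices to take $s=2$.

For a pair, $J(Z)$ is the expected sum of $(Z_1-Z_2)^2b_1b_2/B^2$ over its observed events. If $\delta_1\delta_2=1$, both members are at risk at the first event. At that time $b_1b_2/B^2\ge e^{-\ell}/4$, because $|\eta_1-\eta_2|\le\ell$. Put $q(U)=P(\delta=1\mid U)$ and $m(U)=\E[Z\mid U,\delta=1]$. Conditional independence gives
\[
\E_QJ(Z)\ge\tfrac14e^{-\ell}\,\E[\delta_1\delta_2(Z_1-Z_2)^2]=\tfrac12e^{-\ell}\,\E[q(U)\,\delta\{Z-m(U)\}^2].
\]
The event $\{\delta=1,\ q(U)\ge p_e/2\}$ has probability at least $p_e/2$. The density of $\xi$ is log-concave, so Lemma~\ref{lem:ball} bounds the last expectation below by $c\rho_U^2$. Finally, by \eqref{eq:rho} and \eqref{eq:compare},
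\[
\rho_U^2=\min_\alpha\{\Var(Z-\alpha\eta)+\alpha^2\ell^2\Var(\xi)\}\ge c\min(1,\ell^2)\,I(Z).
\]
This proves \eqref{eq:small}. \qed

\section{Proof of the upper bound in Theorem~\ref{thm:stratum}}
\label{app:lower}

Here $\eta_1,\dots,\eta_s$ are fixed numbers and there is no censoring. In this appendix we put $A(y)=\sum_jb_j(y)(\eta_j+y+\gamma)$, $\lambda=\E B$ and $\alpha=\E A$. Identity \eqref{eq:pyth} with $m(y)=-y-\gamma$ gives
\begin{equation}\label{eq:D}
D:=sv-J(\eta)=\int\E\frac{A^2}{B}\,dy=\int\frac{\alpha^2}{\lambda}\,dy+\int\E\frac{(A-\alpha B/\lambda)^2}{B}\,dy.
\end{equation}
We must show that $D\ge(vc_*-o(1))s^{1/3}$. It suffices to consider a sequence of strata with $s\to\infty$ and $D\le vc_*s^{1/3}$.

For $\phi\in L^1(\R)$ write $\cS\phi(y)=\sum_j\phi(\eta_j+y)$, so that $\|\cS\phi\|_1\le s\|\phi\|_1$. Let
\[
h(t)=\frac1v\int_t^\infty(x+\gamma)g(x)\,dx,\qquad f=\cS h.
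\]
Since $G+\gamma$ has mean zero and variance $v$, the function $h$ is a probability density. We have $\lambda=\cS g$ and $\alpha=-vf'$.

\medskip\noindent
\textit{Step 1: The scores are evenly spread locally.} We claim that
\begin{equation}\label{eq:wiener}
\Big\|\cS\phi-f\int\phi\Big\|_1=o(s)\qquad\text{for every fixed }\phi\in L^1(\R).
\end{equation}
By Cauchy--Schwarz and \eqref{eq:D}, $v\|f'\|_1\le(sD)^{1/2}=o(s)$. If $\phi=h(\cdot+x)$, the left side of \eqref{eq:wiener} is at most $|x|\,\|f'\|_1$. So the claim holds for finite linear combinations of translates of $h$.

From $\E e^{i\omega G}=\Gamma(1+i\omega)$ and the series for the digamma function,
\[
\int e^{i\omega t}h(t)\,dt=\frac{\Gamma(1+i\omega)}{v}\sum_{k\ge1}\frac1{k(k+i\omega)}.
\]
The sum has real part $\sum_k(k^2+\omega^2)^{-1}>0$, so this transform has no real zero. Wiener's theorem states that the translates of an integrable function with nowhere vanishing Fourier transform span a dense subspace of $L^1(\R)$ \citep[Chapter~9]{Rudin1991}. The left side of \eqref{eq:wiener} is always at most $2s\|\phi\|_1$, so the claim extends to all $\phi$.

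\medskip\noindent
\textit{Step 2: Few patients lie in sparse regions.} Let $N=\cS1_{[0,1]}$. The variable $A(y)$ is a linear combination of independent Bernoulli variables. Of these, $N(y)$ have $\eta_j+y\in[0,1]$, and hence have coefficient at least $\gamma$ and success probability in $[e^{-e},e^{-1}]$.

Let $A^\circ$ be an independent copy of $A$. Let $N^\circ\le N$ count those of the $N$ variables that differ from their copies, so that $\E N^\circ\ge cN$. When $N\geq1$, Khinchin's inequality gives
\[
2\E|A|\ge\E|A-A^\circ|\ge c\,\E\sqrt{N^\circ}\ge c\,\E N^\circ/\sqrt N\ge c\sqrt N.
\]
Hence $\E[A^2/B]\ge(\E|A|)^2/\lambda\ge cN/\lambda$ at every $y$. For each $K>0$ it follows that
\begin{equation}\label{eq:sparse}
\int_{\{\lambda\le2K\}}N\,dy\le CKD\le CKs^{1/3}.
\end{equation}

\medskip\noindent
\textit{Step 3: The first term in \eqref{eq:D}.} Fix a small $\epsilon>0$. Let $k(x)=e^{-|x|/M}/(2M)$ and $F=f*k=\cS(h*k)$. We have
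\[
g*k\le k\int g(t)e^{|t|/M}dt,\qquad h*k\ge k\int h(t)e^{-|t|/M}dt.
\]
We may therefore fix $M$, depending only on $\epsilon$, so that $\lambda*k\le(1+\epsilon)F$. By Cauchy--Schwarz, $(F')^2\le\{((f')^2/\lambda)*k\}(\lambda*k)$. Thus
\begin{equation}\label{eq:fisher}
\int\frac{\alpha^2}{\lambda}\ge\frac{v^2}{1+\epsilon}\int\frac{(F')^2}{F}.
\end{equation}

Applying \eqref{eq:wiener} to $h*k$ shows that \eqref{eq:wiener} also holds with $F$ in place of $f$. On the set $\{F\le K,\ \lambda>2K\}$ we have $F\le\lambda-F$. With $K=\epsilon^{1/2}s^{2/3}$, inequality \eqref{eq:sparse} now gives
\[
\int_{\{F\le K\}}F\le\int_{\{\lambda\le2K\}}N+\|F-N\|_1+\|\lambda-F\|_1\le C\epsilon^{1/2}s+o(s).
\]
Let $\Omega=\{F>\epsilon s^{2/3}\}$ and $w=\sqrt F-\epsilon^{1/2}s^{1/3}$. Since $\int F=s$, the open set $\Omega$ has length $|\Omega|\le s^{1/3}/\epsilon$. Where $F>K$ we have $w^2\ge(1-\epsilon^{1/4})^2F$. Consequently
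\[
\int_\Omega w^2\ge(1-C\epsilon^{1/4}-o(1))s.
\]
The function $w$ vanishes at the ends of each component of $\Omega$. Wirtinger's inequality on each component gives $\int_\Omega(w')^2\ge\pi^2|\Omega|^{-2}\int_\Omega w^2$. As $(F')^2/F=4(w')^2$, inequality \eqref{eq:fisher} yields
\begin{equation}\label{eq:term1}
\int\frac{\alpha^2}{\lambda}\ge(1-C\epsilon^{1/4}-o(1))\frac{4\pi^2v^2s}{|\Omega|^2}.
\end{equation}

\medskip\noindent
\textit{Step 4: The second term in \eqref{eq:D}.} Consider the five integrable functions of $t$
\[
g,\qquad(t+\gamma)g,\qquad e^tg,\qquad e^t(t+\gamma)^2(1-e^{-e^t})g,\qquad e^{2t}|t+\gamma|^3g.
\]
Applying $\cS$ to the first two gives $\lambda$ and $\alpha$. The third gives an upper bound for $\Var(B)$. The fourth has integral $\kappa$ and gives $\Var(A)$. The fifth gives the sum of the third absolute moments of the terms of $A$.

By \eqref{eq:wiener} and Markov's inequality, we can delete from $\Omega$ a set of length $o(s^{1/3})$ so that $\cS\phi/F\to\int\phi$ uniformly on the remainder, for all five functions. Take any sequence of points in the remainder. Along it, $F\to\infty$, $\alpha/\lambda\to0$, $\Var(B)=O(F)$, and $B/F\to1$ in probability. By Lyapunov's theorem,
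\[
\frac{A-\alpha B/\lambda}{\sqrt F}=\frac{A-\alpha}{\sqrt F}-\frac\alpha\lambda\cdot\frac{B-\lambda}{\sqrt F}\to N(0,\kappa)
\]
in distribution. By Fatou's lemma, the last integrand in \eqref{eq:D} has lower limit at least $\kappa$. The sequence was arbitrary, so this bound is uniform. The second term in \eqref{eq:D} is therefore at least $\kappa|\Omega|-o(s^{1/3})$.

Adding \eqref{eq:term1} and applying \eqref{eq:tradeoff} with $\ell=|\Omega|$, we obtain
\[
D\ge(1-C\epsilon^{1/4}-o(1))\,vc_*s^{1/3}.
\]
Letting $\epsilon\to0$ completes the proof. \qed

\section{Proof of Theorem~\ref{thm:minimax} and of the lower bound in Theorem~\ref{thm:stratum}}
\label{app:attain}

We may center $X$ by changing the baseline hazard. There is no censoring, so $Y=\tau$. Given $Y=y$, the density of $G$ is proportional to $g(t)\exp\{ty/\sigma^2-t^2/(2\sigma^2)\}$. As $\sigma\to\infty$, we have $Y/\sigma^2\to0$ in probability. Dominated convergence and uniform integrability then give
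\begin{equation}\label{eq:flat}
\Var(G\mid Y)\to v\ \text{ in probability},\qquad I(\eta)=\E\Var(G\mid Y)\to v.
\end{equation}
Every design satisfies $\eff(Q)\le\sup J(\eta)/\{sI(\eta)\}$. Letting $\sigma\to\infty$ with $s$ fixed, we find
\[
\inf\ \sup_Q\ \eff(Q)\le\sup_{\eta_1,\dots,\eta_s}\frac{J(\eta)}{sv}\le1-(c_*-o(1))s^{-2/3},
\]
where the last step is Appendix~\ref{app:lower}. Both theorems will follow once we show that the stated designs have efficiency at least $1-(c_*+o(1))s^{-2/3}$, uniformly over Gaussian models.

If $\sigma\le s^{1/4}$, Proposition~\ref{prop:rand} gives a loss of $o(s^{-2/3})$. Now take any sequence with $s\to\infty$ and $\sigma>s^{1/4}$, and let $Q=Q^{\rm bal}_\ell$ with $\ell=\ell_*$. Each $Z$ is a multiple of $\eta$ plus a multiple of a standard normal variable $Z_\perp$ that is independent of $\eta$. Under $Q$, the $s$ copies of $Z_\perp$ are independent of each other, of $U$, of the scores and of the outcomes. The cross terms in $I$ and $I_Q$ therefore vanish, and we can treat $\eta$ and $Z_\perp$ separately. For both, $\rho^2\le v$. Also $I(Z_\perp)=1$ and $\Delta_1(Z_\perp)=0$.

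\medskip\noindent
\textit{Claim 1:} $\ell^2\Delta_1(\eta)\to4\pi^2v^2$.

\smallskip\noindent
\textit{Proof.} Let $\psi(z)=\sqrt2\cos(\pi z)1(|z|\le\frac12)$. Substituting $u=\ell z-Y$ in \eqref{eq:D1} gives
\[
\ell^2\Delta_1(\eta)=\E\int\Psi\,dz,\qquad\Psi=\frac{\ell^2\Cov_Y\{G,\psi^2(z-G/\ell)\}^2}{\E_Y\psi^2(z-G/\ell)}.
\]
By \eqref{eq:ims} and the Lipschitz continuity of $\psi$,
\[
\Psi\le2\pi^2\,\E_Y\Big[(G-G^\circ)^4\,1\big\{|z|\le\tfrac12+\max(|G|,|G^\circ|)/\ell\big\}\Big].
\]
So the region $|z|\ge\frac12$ contributes $O(1/\ell)$, and $\E\Psi^2$ is bounded uniformly in $z$.

Fix $|z|<\frac12$. The function $\psi^2$ has a Lipschitz derivative, so
\[
\ell\Cov_Y\{G,\psi^2(z-G/\ell)\}=-2\psi(z)\psi'(z)\Var(G\mid Y)+O(\E_Y|G|^3/\ell).
\]
The denominator of $\Psi$ tends to $\psi^2(z)>0$ in probability. By \eqref{eq:flat}, $\Psi\to4v^2\psi'(z)^2$ in probability. The claim follows from uniform integrability and $\int(\psi')^2=\pi^2$. \qed

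\medskip\noindent
\textit{Claim 2:} $s\Delta_2(\eta)\le(\kappa+o(1))\ell$ and $s\Delta_2(Z_\perp)\le(1+o(1))\ell$.

\smallskip\noindent
\textit{Proof.} We return to the notation of Appendix~\ref{app:decomp}. All bounds below are uniform in $u$. Let $\nu$ be $s$ times the density of $\eta$ given $U=u$. It is log-concave and supported on an interval of length $\ell$, so $\max\nu\ge s/\ell$. It vanishes at the ends of that interval. Let $\mathcal J_u$ be the interval on which $|(\log\nu)'|\le s^{-1/6}$.

Outside $\mathcal J_u$, the function $\nu$ decays at exponential rate at least $s^{-1/6}$. Hence $\eta$ is within $2s^{1/6}\log s$ of $\mathcal J_U$ with probability at least $1-s^{-2}$. Since $-Y=\eta-G$, Lemma~\ref{lem:trunc} applies with
\[
\mathcal W_u=\{y:\operatorname{dist}(-y,\mathcal J_u)\le2(s^{1/6}+1)\log s\}.
\]
Put $x=-y$, and call $y$ \emph{regular} if $[x-\log s,x+\log s]\subset\mathcal J_u$. The other points of $\mathcal W_u$ have length $O(s^{1/6}\log s)$. They contribute $O(s^{1/6}\log^4s)=o(\ell)$ to the bound in Lemma~\ref{lem:trunc}.

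At a regular point, concavity gives $\nu(x+t)\le\nu(x)\exp(s^{-1/6}|t|)$ for all $t$. Also $\nu(x+t)/\nu(x)\to1$ uniformly for $t$ in bounded sets. Therefore, whenever $\int|\phi(t)|e^{|t|/2}dt<\infty$,
\begin{equation}\label{eq:local}
\sum_j\E[\phi(\eta_j+y)\mid U=u]=\int\phi(t)\nu(x+t)\,dt=\nu(x)\Big\{\int\phi+o(1)\Big\},
\end{equation}
uniformly over regular points. In particular,
\[
\lambda=(1+o(1))\nu(x),\qquad\av G=-\gamma+o(1),\qquad\av{e^G}=1+o(1),
\]
and $V$ and $W$ are bounded. The regular points have length at most $\ell$. We divide them into three groups, with $K=\log s$.

(a) Where $\nu(x)\le1/K$, we have $L\le\lambda V=o(1)$.

(b) Where $1/K<\nu(x)<K$, we have $L\le W=O(1)$. On either side of the mode, $\log\nu$ falls by at least $\log\{s/(\ell K)\}$, over a distance of at most $\ell$, before it reaches $\log K$. By concavity it falls at least as fast afterwards. This group therefore has length at most $4\ell\log K/\log\{s/(\ell K)\}=o(\ell)$.

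(c) Where $\nu(x)\ge K$, inequality \eqref{eq:ratio} with $\theta=\lambda^{-1/4}$ gives
\[
L\le(1+o(1))\,\E[A^2\mid U=u]/\lambda+o(1).
\]
For $Z_\perp$, the ratio on the right equals $\av{e^G}=1+o(1)$. For $\eta$, put $t_j=\eta_j+y$. Since $A$ has mean zero and independent terms,
\[
\E[A^2\mid U=u]=\lambda\av{e^Gr^2}-\sum_j\big(\E[g(t_j)(t_j-\av G)\mid U=u]\big)^2.
\]
By \eqref{eq:local}, the first term is $\nu(x)\{\int e^tg(t)(t+\gamma)^2dt+o(1)\}$. In the balanced design, each $\eta_j$ is confined to its own interval of $\nu$-mass one. Within any bounded distance of $x$, these intervals have length $(1+o(1))/\nu(x)\to0$. Keeping only the corresponding terms gives a Riemann sum. Letting the distance grow, we see that the subtracted sum is at least $\nu(x)\{\int g(t)^2(t+\gamma)^2dt-o(1)\}$. The difference of the two integrals is $\kappa$, so $L\le\kappa+o(1)$.

Integrating over the three groups proves the claim. \qed

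\medskip
By the two claims, \eqref{eq:decomp}, \eqref{eq:flat} and \eqref{eq:tradeoff}, the relative loss of information for $\eta$ is at most
\[
\frac{1+o(1)}{v}\Big\{\frac{4\pi^2v^2}{\ell_*^2}+\frac{\kappa\ell_*}{s}\Big\}=(c_*+o(1))s^{-2/3}.
\]
For $Z_\perp$ it is at most $(1+o(1))\ell_*/s$. This is smaller, because $\ell_*s^{-1/3}<5.3<c_*$. The proofs of Theorems~\ref{thm:stratum} and~\ref{thm:minimax} are complete. \qed

\section{Proof of Theorem~\ref{thm:clt} and implementation of the balanced design}
\label{app:inf}

The pilot is independent of the sample. By conditioning and passing to subsequences, we may treat $\tilde\beta\to\beta^*$ as deterministic.

\medskip\noindent
\textit{Step 1: The strata follow $Q_\ell$.} Given all the $U_i$, the covariates are independent, and $X_i$ has distribution proportional to $\chi^2(U_i-x^\top\tilde\beta)P_X(dx)$. The function $\chi$ is bounded and continuous. This distribution is therefore continuous in total variation as a function of $(U_i,\tilde\beta)$, wherever the normalizing constant is positive.

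The limiting density of $U$ is log-concave, and hence positive inside its support. The sample quantiles of the $U_i$ thus converge to the quantiles of $U$, uniformly on compact subsets of $(0,1)$. Let $\Phi$ be a bounded function of the covariates of a stratum. Given the $U_i$, its average over strata has variance $O(1/n)$ and mean tending to $\E_{Q_\ell}\Phi$. The average therefore converges in probability to $\E_{Q_\ell}\Phi$.

By \eqref{eq:pyth} with $m=0$, we have $\|J\|\le\sum_j\|X_j\|^2$. All moments of $X$ are finite, so truncation gives $n^{-1}\sum_{\rm strata}J\to I_{Q_\ell}$. This matrix is positive definite by \eqref{eq:small} and \eqref{eq:compare}.

\medskip\noindent
\textit{Step 2: Quadratic expansion.} Given the covariates and the partition, the strata are independent. Each has a score with mean zero and variance $J$, and an expected negative Hessian equal to $J$. For $k\le3$ and all $\beta$, the $k$th derivative of $pl^{(s)}$ is bounded by $2^ks\max_j\|X_j\|^k$. By Taylor's theorem, Chebyshev's inequality and Lyapunov's theorem,
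\[
\sum_{\rm strata}\big\{pl^{(s)}(\beta^*+t/\sqrt n)-pl^{(s)}(\beta^*)\big\}=t^\top S_n-\tfrac12t^\top I_{Q_\ell}t+o_p(1)
\]
uniformly for bounded $t$, where $S_n\to N(0,I_{Q_\ell})$ in distribution. The left side is concave in $t$, so its maximizer is $I_{Q_\ell}^{-1}S_n+o_p(1)$. The bound on third derivatives also gives the convergence of the Hessian at $\hat\beta$. \qed

\medskip\noindent
\textbf{The balanced design.} Suppose that $X$ is Gaussian and $\beta^*\ne0$. Use consistent pilot estimates of $\beta^*$ and of the mean and covariance of $X$ to compute $\tilde F(\cdot\mid u)$, the distribution function of the score given $U=u$. Give patient $i$ the label $\lceil s\tilde F(X_i^\top\tilde\beta\mid U_i)\rceil$. Sort each of the $s$ label classes by $U$, and let the $k$th stratum consist of the $k$th member of every class.

At the true parameters the label is uniform and independent of $U$. Hence only $o_p(n)$ patients are left over, and the quantiles of $U$ in every class have the same limits. The boundaries between labels have probability zero, so the continuity in total variation used in Step~1 holds within each class. The same two steps then prove Theorem~\ref{thm:clt} with $Q^{\rm bal}_\ell$ in place of $Q_\ell$.

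\begin{thebibliography}{99}

\bibitem[Andersen and Gill(1982)]{AG1982}
Andersen, P.~K. and Gill, R.~D. (1982). Cox's regression model for counting processes: a large sample study. \emph{The Annals of Statistics} \textbf{10}, 1100--1120.

\bibitem[Bickel(1981)]{Bickel1981}
Bickel, P.~J. (1981). Minimax estimation of the mean of a normal distribution when the parameter space is restricted. \emph{The Annals of Statistics} \textbf{9}, 1301--1309.

\bibitem[Cox(1972)]{Cox1972}
Cox, D.~R. (1972). Regression models and life-tables. \emph{Journal of the Royal Statistical Society, Series B} \textbf{34}, 187--220.

\bibitem[Cycon et~al.(1987)]{CFKS1987}
Cycon, H.~L., Froese, R.~G., Kirsch, W. and Simon, B. (1987). \emph{Schr\"odinger Operators}. Berlin: Springer.

\bibitem[Goldstein and Langholz(1992)]{GL1992}
Goldstein, L. and Langholz, B. (1992). Asymptotic theory for nested case-control sampling in the Cox regression model. \emph{The Annals of Statistics} \textbf{20}, 1903--1928.

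\bibitem[Goldstein and Reinert(1997)]{GR1997}
Goldstein, L. and Reinert, G. (1997). Stein's method and the zero bias transformation with application to simple random sampling. \emph{The Annals of Applied Probability} \textbf{7}, 935--952.

\bibitem[Hansen(2008)]{Hansen2008}
Hansen, B.~B. (2008). The prognostic analogue of the propensity score. \emph{Biometrika} \textbf{95}, 481--488.

\bibitem[Iashchinskaia and Gladin(2026)]{IG2026}
Iashchinskaia, E. and Gladin, E. (2026). Scalable Cox regression via grouped risk sets and sharper LogSumExp rates. arXiv:2609.40120.

\bibitem[Kalbfleisch and Prentice(1973)]{KP1973}
Kalbfleisch, J.~D. and Prentice, R.~L. (1973). Marginal likelihoods based on Cox's regression and life model. \emph{Biometrika} \textbf{60}, 267--278.

\bibitem[Kvamme et~al.(2019)]{Kvamme2019}
Kvamme, H., Borgan, \O. and Scheel, I. (2019). Time-to-event prediction with neural networks and Cox regression. \emph{Journal of Machine Learning Research} \textbf{20}(129), 1--30.

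\bibitem[Langholz and Borgan(1995)]{LB1995}
Langholz, B. and Borgan, \O. (1995). Counter-matching: a stratified nested case-control sampling method. \emph{Biometrika} \textbf{82}, 69--79.

\bibitem[Lov\'asz and Vempala(2007)]{LV2007}
Lov\'asz, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. \emph{Random Structures and Algorithms} \textbf{30}, 307--358.

\bibitem[Maurer(2003)]{Maurer2003}
Maurer, A. (2003). A bound on the deviation probability for sums of non-negative random variables. \emph{Journal of Inequalities in Pure and Applied Mathematics} \textbf{4}(1), Article 15.

\bibitem[Rudin(1991)]{Rudin1991}
Rudin, W. (1991). \emph{Functional Analysis}, 2nd edition. New York: McGraw-Hill.

\bibitem[Tarkhan and Simon(2020)]{TS2020}
Tarkhan, A. and Simon, N. (2020). BigSurvSGD: Big survival data analysis via stochastic gradient descent. arXiv:2003.00116.

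\bibitem[Vermeulen et~al.(2011)]{VGV2011}
Vermeulen, B., Goos, P. and Vandebroek, M. (2011). Rank-order choice-based conjoint experiments: efficiency and design. \emph{Journal of Statistical Planning and Inference} \textbf{141}, 2519--2531.

\bibitem[Zeng et~al.(2024)]{Zeng2024}
Zeng, L., Tang, W., Ren, Z. and Ding, Y. (2024). Mini-batch estimation for deep Cox models: statistical foundations and practical guidance. arXiv:2408.02839.

\end{thebibliography}

\end{document}
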